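# An Elementary Proof of the Optimality Condition for the Approximate Decoherence Time of Quantum Harmonic Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an open quantum harmonic oscillator which is driven by vacuum fields and serves as a memory for its initial variables. Vladimirov and Petersen proved that an energy matrix maximizes the second-order approximation of the memory decoherence time if and only if it satisfies a Lyapunov-type equation. In their theorem, the coupling, weighting, fidelity level and initial second moments are fixed, and the weighted signal and noise terms are nonzero. We give a shorter proof at full strength. One algebraic identity yields both implications, with no matrix differentiation and no optimality criterion from convex analysis. The identity also gives the exact loss in approximate decoherence time relative to an optimal Hamiltonian, and the optimality condition for the direct energy coupling of two oscillators.

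## I. INTRODUCTION

A quantum memory has to keep a set of noncommuting variables close to their initial values while interacting with its surroundings. For continuous variables, a standard model is the open quantum harmonic oscillator (OQHO), which obeys a linear quantum stochastic differential equation (QSDE) [1]–[3]. The field noise pushes its variables away from the stored values, and the Hamiltonian can be chosen to slow this process.

Vladimirov and Petersen [4] measure memory performance by the time at which a weighted mean-square deviation first exceeds a threshold. Their main result [4, Theorem 1] concerns the second-order approximation of this time for small thresholds. For fixed coupling, and with nonzero weighted signal and noise, it characterizes the optimal energy matrices by a linear matrix equation. The proof treats the problem as a convex minimization and invokes the first-order optimality criterion. It then finds the Fréchet derivative by varying the drift matrix, passing to the energy matrix, and projecting onto the symmetric matrices. Convexity and differentiation are used again for finite-level systems [5] and for partially isolated oscillators [6, Theorem 2], and the network extension [7] also relies on the convex quadratic structure. Optimization beyond small thresholds, which we do not address, is studied in [8].

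Here we compare the candidate energy matrix directly with an arbitrary competitor. The difference of their costs is a squared norm minus an inner product with the residual of the equation. If the residual is zero, no competitor does better. Otherwise, adding a small multiple of the residual produces one that does.

The proof in [4] is itself short, and the simplification consists in replacing its convexity and differentiation steps with a single expansion. The cross term of that expansion agrees, as it must, with the first variation in [4, Eq. (47)]. Expanding about the candidate and moving along the residual is a classical way to obtain the normal equations of least squares [9, Section 5.3]. Normal equations of Lyapunov type are familiar from the symmetric Procrustes problem [10].

Sections II and III recall the model and rederive the cost of [4], so that no result of that paper is assumed. The proof is in Section IV, and Section V treats interconnections.

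## II. OPEN OSCILLATOR MODEL

Let $\mathbb S_n$ be the space of real symmetric matrices of order $n$. For real matrices, $\langle U,V\rangle:=\mathrm{Tr}(U^{\mathrm T}V)$ is the Frobenius inner product and $\|\cdot\|$ is its norm.

The oscillator has a vector $X$ of $n$ self-adjoint variables with commutation relations $[X,X^{\mathrm T}]=2i\Theta$, where $\Theta$ is real and antisymmetric. Its Hamiltonian is $\frac12X^{\mathrm T}RX$, with energy matrix $R\in\mathbb S_n$. Its coupling operators are the entries of $NX$, where $N\in\mathbb R^{m\times n}$ and $m$ is even. The dynamics are

$$
\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW, \tag{1}
$$

with

$$
A=2\Theta R+\widetilde A,\qquad \widetilde A:=2\Theta N^{\mathrm T}JN,\qquad B:=2\Theta N^{\mathrm T}. \tag{2}
$$

The quantum Wiener process $W$ has the Ito table

$$
\mathrm dW\,\mathrm dW^{\mathrm T}=(I_m+iJ)\,\mathrm dt,\qquad J:=I_{m/2}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
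$$

Expectations $\mathbf E$ are taken in the product of the vacuum field state and an initial oscillator state with finite second moments

$$
\mathbf E\big(X(0)X(0)^{\mathrm T}\big)=P+i\Theta,\qquad 0\preccurlyeq P\in\mathbb S_n. \tag{3}
$$

The condition $\det\Theta\ne0$, imposed in [4], will not be needed.

## III. MEAN-SQUARE DEVIATION AND DECOHERENCE TIME

Fix a weighting matrix $\Sigma=F^{\mathrm T}F$, where $F\in\mathbb R^{s\times n}$ selects the variables $FX$ to be stored. The matrix $\Sigma$ may be singular. By (1), the deviation from the initial condition is

$$
\xi(t):=X(t)-X(0)=(\mathrm e^{tA}-I_n)X(0)+\int_0^t\mathrm e^{(t-u)A}B\,\mathrm dW(u).
$$

The integral acts on the field space and has zero vacuum mean, so its cross moments with $X(0)$ vanish in the product state. By the Ito table, its second-moment matrix is $\int_0^t\mathrm e^{uA}B(I_m+iJ)B^{\mathrm T}\mathrm e^{uA^{\mathrm T}}\mathrm du$. Antisymmetric matrices are orthogonal to $\Sigma$, and hence

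$$
\Delta(t):=\mathbf E\big(\xi(t)^{\mathrm T}\Sigma\xi(t)\big)
=\|F(\mathrm e^{tA}-I_n)\sqrt P\|^2+\int_0^t\|F\mathrm e^{uA}B\|^2\,\mathrm du. \tag{4}
$$

Substituting $\mathrm e^{tA}=I_n+tA+O(t^2)$ gives $\Delta(t)=at+b(R)t^2+O(t^3)$, where

$$
a:=\|FB\|^2,\qquad b(R):=\|FA\sqrt P\|^2+\langle FB,FAB\rangle. \tag{5}
$$

In the notation of [4, Eq. (25)], $a=\dot\Delta$ and $2b=\ddot\Delta$. The form (5) also appears in [6, Eqs. (56), (57)].

For a fidelity level $\epsilon>0$, the decoherence time is

$$
\tau:=\inf\{t\geqslant0:\ \Delta(t)>\epsilon p\},\qquad p:=\|F\sqrt P\|^2. \tag{6}
$$

As in [4], the weighted signal and noise terms are assumed to be nonzero:

$$
F\sqrt P\ne0,\qquad FB\ne0. \tag{7}
$$

Thus $p>0$ and $a>0$. The smooth function $\Delta$ is therefore strictly increasing near zero, and its local inverse has the expansion $y/a-b(R)y^2/a^3+O(y^3)$. For small $\epsilon$, the time $\tau$ is the value of this inverse at $y=\epsilon p$. Consequently, for each fixed $R$, we have $\tau=\widehat\tau(R)+O(\epsilon^3)$ as $\epsilon\to0+$, where

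$$
\widehat\tau(R):=\frac{p\epsilon}{a}-\frac{p^2\epsilon^2}{a^3}\,b(R). \tag{8}
$$

This is the approximate decoherence time of [4, Eqs. (34)–(36)]. Since $a$ and $p$ do not involve $R$, the maximizers of $\widehat\tau$ are exactly the minimizers of $b$.

## IV. OPTIMAL ENERGY MATRIX

We can now state and prove [4, Theorem 1].

**Theorem 1.** *Let $\epsilon>0$ and the matrices $\Theta$, $\Sigma$, $P$, $N$ be fixed, and let (7) hold. A matrix $R\in\mathbb S_n$ maximizes the approximate decoherence time (8) over $\mathbb S_n$ if and only if*

$$
\Theta\Sigma\Theta RP+PR\Theta\Sigma\Theta+K=0, \tag{9}
$$

*where*

$$
K:=\tfrac14\Big(\Theta\Sigma(BB^{\mathrm T}+2\widetilde AP)-(BB^{\mathrm T}+2P\widetilde A^{\mathrm T})\Sigma\Theta\Big). \tag{10}
$$

*Proof.* Let $M$ be the left-hand side of (9). Since $A=2\Theta R+\widetilde A$ and $\Theta^{\mathrm T}=-\Theta$, we have $4M=T+T^{\mathrm T}$ with $T:=\Theta\Sigma(BB^{\mathrm T}+2AP)$. Adding $S\in\mathbb S_n$ to $R$ adds $2\Theta S$ to $A$, so multiplying out (5) gives

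$$
\begin{aligned}
b(R+S)-b(R)&=4\|F\Theta S\sqrt P\|^2+2\langle F(BB^{\mathrm T}+2AP),F\Theta S\rangle\\
&=4\|F\Theta S\sqrt P\|^2-4\langle M,S\rangle .
\end{aligned} \tag{11}
$$

Indeed, the inner product in the first line is $-\langle T,S\rangle$, which equals $-2\langle M,S\rangle$ because $S$ is symmetric.

If $M=0$, then (11) is nonnegative for every $S$, so $R$ is optimal. If $M\ne0$, then $S=\lambda M$ turns (11) into $4\lambda^2\|F\Theta M\sqrt P\|^2-4\lambda\|M\|^2$. This is negative for small $\lambda>0$, so $R$ is not optimal. $\blacksquare$

Setting $R=0$ recovers the criterion of [4] that the zero Hamiltonian maximizes $\widehat\tau$ precisely when $K=0$.

Because (11) is exact, it also makes both implications quantitative under the same assumptions. Put $c:=4p^2\epsilon^2/a^3$. If $R_*$ satisfies (9), then (8) and (11) give the loss incurred by any other energy matrix:

$$
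\widehat\tau(R_*)-\widehat\tau(R)=c\,\|F\Theta(R-R_*)\sqrt P\|^2,\qquad R\in\mathbb S_n. \tag{12}
$$

For an arbitrary $R$ with residual $M$, let $\kappa:=\|F\Theta\|^2\,\mathrm{Tr}P$, which is positive by (2) and (7). Since $\|F\Theta M\sqrt P\|^2\leqslant\kappa\|M\|^2$, the choice $\lambda=1/(2\kappa)$ guarantees the improvement

$$
\widehat\tau\Big(R+\frac{M}{2\kappa}\Big)-\widehat\tau(R)\geqslant\frac{c}{4\kappa}\|M\|^2. \tag{13}
$$

## V. INTERCONNECTION OF TWO OSCILLATORS

Now let $X$ consist of the variables of two oscillators, of dimensions $n_1$ and $n_2$, and write $(\cdot)_{jk}$ for the corresponding matrix blocks. Suppose that

$$
\Theta=\begin{bmatrix}\Theta_1&0\\0&\Theta_2\end{bmatrix},\qquad
R=\breve R+\begin{bmatrix}0&R_{12}\\R_{12}^{\mathrm T}&0\end{bmatrix}. \tag{14}
$$

Here $\breve R\in\mathbb S_n$ and $N$ are fixed. Following [4], the symbol $R_{12}\in\mathbb R^{n_1\times n_2}$ is reserved for the adjustable direct energy coupling matrix, rather than the whole off-diagonal block of $R$.

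The coherent feedback interconnection of [4, Eqs. (59), (60)] has this form, with $\breve R$ comprising the individual energy matrices and the field-mediated contribution. No special structure of $\breve R$ or $N$ is used below, so the next statement contains [4, Theorem 2].

**Theorem 2.** *Under the assumptions of Theorem 1, let $\Theta$ and $R$ have the form (14) with $\breve R$ fixed. A matrix $R_{12}$ maximizes (8) over $\mathbb R^{n_1\times n_2}$ if and only if*

$$
\begin{aligned}
&\Theta_1\Sigma_{11}\Theta_1R_{12}P_{22}+P_{11}R_{12}\Theta_2\Sigma_{22}\Theta_2\\
&\quad+\Theta_1\Sigma_{12}\Theta_2R_{12}^{\mathrm T}P_{12}+P_{12}R_{12}^{\mathrm T}\Theta_1\Sigma_{12}\Theta_2+Q=0,
\end{aligned} \tag{15}
$$

*where*

$$
Q:=\tfrac14(\breve T+\breve T^{\mathrm T})_{12},\qquad
\breve T:=\Theta\Sigma(BB^{\mathrm T}+2\breve AP),\qquad
\breve A:=2\Theta\breve R+\widetilde A.
$$

*Proof.* Substitute (14) into the left-hand side $M$ of (9) and take the $(1,2)$ block. The matrices $\breve R$ and $K$ contribute $Q$, and $R_{12}$ contributes the other four terms of (15). Thus (15) says that $M_{12}=0$.

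The admissible increments in (11) are the matrices $S\in\mathbb S_n$ with zero diagonal blocks, for which $\langle M,S\rangle=2\langle M_{12},S_{12}\rangle$. If $M_{12}=0$, then (11) is nonnegative for all of them. Otherwise, it is negative for $S_{12}=\lambda M_{12}$ with small $\lambda>0$. $\blacksquare$

The identity (11) does not depend on (7), so it also applies to the partially isolated case $FB=0$ of [6]. There, the approximate decoherence time is $\sqrt{p\epsilon/b(R)}$, provided $p$ and $b(R)$ are positive, and the task is again to minimize $b$. Since $\widetilde A=BJN$, the condition $FB=0$ gives $K=0$. The preceding proof then shows that $R_{12}$ minimizes $b$ if and only if $(\Theta\Sigma\Theta RP+PR\Theta\Sigma\Theta)_{12}=0$, which is the condition of [6, Theorem 2].
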